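\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\D}{\mathtt{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\title{\large\bf EFFICIENT RECURSIVE ESTIMATION OF DIFFUSION PROCESSES\\ FROM THE EXITS OF A SINGLE INTERVAL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A scalar diffusion is observed when it reaches a fixed level and when it next leaves a fixed interval around that level. Londo\~no's limit theorem for such data assumes that the recursion converges, and needs as many levels as parameters. We show that one level suffices for any number of parameters. Under a necessary condition on the parameterization, and for all but countably many positions of the level, a recursive estimator is strongly consistent, asymptotically normal and efficient. If the diffusion coefficient is known up to a factor, the drift may even be an arbitrary function of H\"older smoothness $\beta>1$. For a level drawn once at random, the minimax rate is then $(\log n)^{-\beta}$. The results are applied to the CEV process with unknown elasticity and to the Cox-Ingersoll-Ross model.\newline
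{\bf AMS Subj. Classification:} 62M05, 62L20, 62G20, 34A55.
\end{abstract}

\section{Introduction}

In this paper we study what can be estimated from a diffusion that is seen only at finitely many fixed levels. Each point $d$ of a finite set $\D$ is surrounded by an interval $U_d$. When the process reaches $d$, one records how long it takes to leave $U_d$ and on which side it leaves.

Londo\~no \cite{L} proposed this scheme, together with Robbins-Monro estimators built on one moment per level. For a scalar parameter he proves consistency when the moment is monotone in the parameter, and asymptotic normality for a recursion whose gain depends on the true value. For a parameter in $\mathbb R^s$, his Theorem 2 gives convergence to a set of stationary points. His Theorem 4 gives asymptotic normality under two assumptions: the recursion converges to the true value, and a certain sum of $|\D|$ matrices of rank one is positive definite. The second forces $s\le|\D|$. He asks for conditions under which moments of exit data identify a multidimensional parameter.

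Other work on hitting times uses a different limit: the noise vanishes in Genon-Catalot and Lar\'edo \cite{GL}, and the mesh vanishes in Gobet and Stazhynski \cite{GoS}. Bal and Chou \cite{BC} consider one starting point and one absorbing end. They identify the drift provided that it is already known on half of the interval, and they argue that data of precision $\eps$ reveal about $|\log\eps|$ eigenvalues. Newton and Vega Coso \cite{NV1,NV2} recover both coefficients, with sharp polynomial rates, from exit data whose starting points fill the whole interval.

We keep the levels fixed and allow $|\D|=1$. Our main tool, Theorem \ref{T:stab}, bounds the distance between two diffusions by finitely many moments of their exit data, up to a small multiple of a stronger distance. It has two consequences.
\begin{enumerate}
\item In a smooth family of any dimension, a necessary condition on the coefficients is also sufficient for identification and for a nonsingular Fisher information, outside a countable set of levels. A recursive estimator then converges to the true value and is asymptotically normal and efficient (Theorems \ref{T:cons} and \ref{T:normal}). We assume neither monotonicity nor convergence, and the gain is computed from the data.
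\item Consistency extends to an infinite-dimensional drift, and we find the minimax rate (Theorem \ref{T:nonpar}).
\end{enumerate}

Several ideas are borrowed. The uniqueness statement, Corollary \ref{C:ident}, is essentially a probabilistic form of the three spectra theorem of Pivovarchik \cite{Pi} and of Gesztesy and Simon \cite{GS}. An exceptional set of nodes already appears in \cite{BC}. Our contribution to the inverse problem is the quantitative estimate and its sharpness. Its proof uses contour integration in the manner of Levinson \cite{Le} and of P\"oschel and Trubowitz \cite{PT}; see Marletta and Weikard \cite{MW} for stability from finitely many eigenvalues. The lower bound is in the spirit of Mandache \cite{Ma}. The estimator combines Le Cam's one-step correction with the approximation of the score by exponentials, as in Feuerverger and McDunnough \cite{FM}. For efficient recursive estimation in models that are assumed to be identified, see Fabian \cite{Fa}, Chen et al.\ \cite{Ch} and Nguyen \cite{Ng}.

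Section \ref{S:con} states the hypotheses and defines the estimators. Section \ref{S:cons} treats identification and consistency, and Section \ref{S:norm} asymptotic normality. Section \ref{S:ex} contains two examples. The proofs are in the appendices.

\section{Construction of Estimators}\label{S:con}

Let $\D$ be a nonempty finite set, and let $U_d\ni d$ be a bounded open interval for each $d\in\D$.

\begin{condition}\label{c:model}
The set $\HH\subset\mathbb R^s$ is compact and the true parameter $\theta^*$ is interior to it. For each $\theta\in\HH$, $(X_t,\mathcal F_t,\mathbf P_x^\theta)$ is a continuous strong Markov process whose differential operator on each $\overline U_d$ is
\[
L_\theta=\tfrac12\sigma^2(x,\theta)\frac{d^2}{dx^2}+\mu(x,\theta)\frac d{dx}.
\]
The functions $\sigma>0$ and $\mu$ are of class $C^4$ near $\overline U_d\times\HH$.
\end{condition}

The initial distribution is arbitrary.

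\begin{condition}\label{c:samp}
The stopping times $\tau_n$ are finite and $d_n:=X_{\tau_n}\in\D$. The exit times $\nu_{n+1}=\inf\{t\ge\tau_n\mid X_t\notin U_{d_n}\}$ satisfy $\nu_{n+1}\le\tau_{n+1}$. There are constants $p_d>0$ such that, almost surely,
\[
\#\{i\le n\mid d_i=d\}=np_d+O(n^{2/3}).
\]
\end{condition}

In \cite{L} the process is recurrent and $\tau_{n+1}$ is the next visit to $\D\setminus\{d_n\}$. Then $(d_n)$ is an irreducible finite Markov chain, and Condition \ref{c:samp} follows from the law of the iterated logarithm. If $\D=\{d\}$ and the process is recurrent, take for $\tau_{n+1}$ the first return to $d$ after $\nu_{n+1}$. No invariant probability measure is needed.

The $n$th \emph{record} is $Z_n=(T_n,\epsilon_n)$. Here $T_n=\nu_{n+1}-\tau_n$, and $\epsilon_n$ is $+$ for an exit on the right and $-$ for an exit on the left.

We first remove the part of the coefficients that no record can detect. For a level $d$ in $U_d=(l,r)$, put $\ell=\int_l^r\sigma^{-1}$ and $F(x)=\ell^{-1}\int_l^x\sigma^{-1}$. The process $F(X)$ starts at $\alpha$ and has differential operator $a(\partial^2+2b\,\partial)$ on $[0,1]$, where
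\begin{equation}\label{E:nf}
a=\frac1{2\ell^2},\qquad \alpha=F(d),\qquad b\circ F=\ell\Big(\frac\mu\sigma-\frac{\sigma'}2\Big).
\end{equation}
We call any triple $\xi=(a,\alpha,b)\in(0,\infty)\times(0,1)\times C^1[0,1]$ a \emph{normal form}. The law $Q_\xi$ of a record depends only on $\xi$. Under Condition \ref{c:model}, the normal form $\xi_d(\theta)$ at $d$ is a $C^2$ function of $\theta$. We write $Q_d^\theta=Q_{\xi_d(\theta)}$. By the strong Markov property, the law of $Z_n$ given $\mathcal F_{\tau_n}$ is $Q_{d_n}^{\theta^*}$.

\begin{condition}\label{c:par}
The map $\theta\mapsto(\xi_d(\theta))_{d\in\D}$ has an injective derivative at $\theta^*$, and no other point of $\HH$ has the same image as $\theta^*$.
\end{condition}

Suppose, for instance, that $\sigma=\varsigma\sigma_0(x)$ with $\sigma_0$ known. Then $F$ is known, and Condition \ref{c:par} says only that $\theta$ parameterizes $\varsigma$ and the drift on the intervals without redundancy.

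The moments that we use are $\Phi_\pm(\lambda)=\E[e^{-\lambda T};\epsilon=\pm]$. To compute them, put $q=b'+b^2$ and $B(x)=\int_0^xb$. The substitution $y=e^Bv$ turns $a(v''+2bv')=\lambda v$ into
\begin{equation}\label{E:SL}
-y''+qy=zy,\qquad z=-\lambda/a.
\end{equation}
Let $S(x,\cdot\,;z)$ be the solution that has value $0$ and derivative $1$ at $x$. It is antisymmetric in its first two arguments. Put
\[
\varphi(x,z)=S(0,x;z),\qquad\psi(x,z)=S(x,1;z),\qquad W(z)=S(0,1;z).
\]
Optional stopping gives, for $\operatorname{Re}\lambda\ge0$,
\begin{equation}\label{E:Phi}
\Phi_+(\lambda)=w_+\frac{\varphi(\alpha,z)}{W(z)},\qquad
\Phi_-(\lambda)=w_-\frac{\psi(\alpha,z)}{W(z)},
\end{equation}
where $w_+=e^{B(1)-B(\alpha)}$ and $w_-=e^{-B(\alpha)}$. We write $\Phi^\theta_{d,\pm}$ for the moments of $Q_d^\theta$.

Put $Y_{j,\pm}(T,\epsilon)=e^{-jT}\mathbf 1_{\{\epsilon=\pm\}}$. Block $k$ consists of the indices $2^k\le n<2^{k+1}$. For $k\ge1$, let $\hat p_{k,d}$ be the proportion of indices in block $k-1$ with $d_n=d$. Let $\bar\Phi_{k,d,\pm}(j)$ be the mean of $Y_{j,\pm}(Z_n)$ over those indices, or $0$ if there are none. The preliminary estimator is a measurable choice of
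\begin{equation}\label{E:pilot}
\vartheta_k\in\operatorname*{argmin}_{\theta\in\HH}\ \max_{d,\pm}\ \max_{j=0,\dots,k^2}\big|\bar\Phi_{k,d,\pm}(j)-\Phi^\theta_{d,\pm}(j)\big|.
\end{equation}
During block $k$, let $J=\lceil\sqrt k\,\rceil$ and let $Y$ be the column vector $(Y_{j,\pm})_{0\le j\le J}$. With a dot for the Jacobian in $\theta$, define
\begin{gather*}
\eta_d(\theta)=\int Y\,dQ_d^\theta,\qquad G_d(\theta)=\int YY^\top dQ_d^\theta,\qquad A_d=\dot\eta_d^\top G_d^{-1},\\
\hat I_k=\sum_d\hat p_{k,d}\,A_d(\vartheta_k)\dot\eta_d(\vartheta_k).
\end{gather*}
All of these are computed from \eqref{E:Phi}, and $G_d$ is invertible by Lemma \ref{L:dens}. Starting from any $\Theta_1$, we set, for $n\ge2$ in block $k$,
\begin{equation}\label{E:rec}
\Theta_n=\Theta_{n-1}+\frac1n\Big[\vartheta_k-\Theta_{n-1}+\hat I_k^{+}A_{d_n}(\vartheta_k)\big(Y(Z_n)-\eta_{d_n}(\vartheta_k)\big)\Big],
\end{equation}
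where $\hat I_k^+$ is the Moore-Penrose inverse. Each record is read once, and only $O(\log^2n)$ running sums are kept. The global minimization \eqref{E:pilot} is needed once per block.

\section{Consistent Estimation}\label{S:cons}

Let $z_1<z_2<\cdots$ be the zeros of $W$. They are the Dirichlet eigenvalues of \eqref{E:SL}, with eigenfunctions $\varphi_j=\varphi(\cdot,z_j)$.

\begin{definition}
A normal form $\xi$ is \emph{nodal} if $\varphi_j(\alpha)=0$ for some $j$. We put
\[
\rho_N(\xi)=\min\{1,|\varphi_1(\alpha)|,\dots,|\varphi_N(\alpha)|\}.
\]
\end{definition}

The function $\varphi_j$ has $j-1$ interior zeros and does not depend on $d$. So, for a given diffusion and interval, only countably many levels are nodal. A level drawn from a continuous distribution is almost surely not one of them.

For $R\ge3$, let $\K_R$ be the set of normal forms with $R^{-1}\le a\le R$, $R^{-1}\le\alpha\le1-R^{-1}$ and $\|b\|_{C^1}\le R$. For two normal forms put
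\[
\eps_J(\xi,\tilde\xi)=\max_\pm\ \max_{j\in\mathbb Z,\ 0\le j\le J}|\Phi_\pm(j)-\tilde\Phi_\pm(j)|.
\]

\begin{theorem}[A stability inequality]\label{T:stab}
There are constants $C$ and $N_0$, depending only on $R$, with the following property. For all $\xi,\tilde\xi\in\K_R$ and all integers $N\ge N_0$ and $K\ge N+\log(1/\rho_N(\xi))$,
\begin{equation}\label{E:stab}
\|b-\tilde b\|_\infty+N^2\big(|a-\tilde a|+|\alpha-\tilde\alpha|\big)\le\frac CN\|b-\tilde b\|_{C^1}+e^{CK}\eps_{CK^2}(\xi,\tilde\xi).
\end{equation}
\end{theorem}

Nothing is assumed about the nodes of $\tilde\xi$, and neither drift has to be small. The first term on the right is proportional to the difference of the drifts, so the inequality can be differentiated along a parametric family.

\begin{corollary}\label{C:ident}
The law $Q_\xi$ determines $\xi$ among all normal forms if and only if $\xi$ is not nodal.
\end{corollary}

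For constant $b$ the nodal values of $\alpha$ are the rational numbers. In particular, Brownian motion is not identified among all drifts when the level is the midpoint of its interval.

We return to parametric families. By Lemma \ref{L:dens}, $(Q_d^\theta)$ is differentiable in quadratic mean at $\theta^*$. We denote its score by $\Lambda_d$, and the Fisher information of a record by
\[
I=\sum_{d\in\D}p_d\int\Lambda_d\Lambda_d^\top\,dQ_d^{\theta^*}.
\]
We say that $\theta^*$ is \emph{estimable} if $I$ is nonsingular and no other point of $\HH$ gives the same laws $(Q_d^\theta)_{d\in\D}$.

\begin{theorem}\label{T:cons}
Assume Conditions \ref{c:model} and \ref{c:samp}.
\begin{enumerate}
\item[(i)] Condition \ref{c:par} is necessary for $\theta^*$ to be estimable. It is sufficient if no $\xi_d(\theta^*)$ is nodal.
\item[(ii)] If $\theta^*$ is estimable, then $\Theta_n\to\theta^*$ almost surely.
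\end{enumerate}
\end{theorem}

Part (i) answers the identification question of \cite{L}. The proof shows that finitely many of the moments $\Phi_{d,\pm}(j)$ already identify $\theta^*$.

Next we let the parameter be the normal form itself. For $\beta>1$, let $C^\beta$ be the space of functions whose derivative of order $m=\lceil\beta\rceil-1$ is H\"older continuous with exponent $\beta-m$. The set $\K_R^\beta=\{\xi\in\K_R\mid\|b\|_{C^\beta}\le R\}$ is compact in $\mathbb R^2\times C^1$. Take a single level, so that the records are independent with law $Q_\xi$, and use \eqref{E:pilot} with $\K_R^\beta$ in place of $\HH$. For $n\ge2$ in block $k$, write $\vartheta_k=(\hat a_n,\hat\alpha_n,\hat b_n)$ and
\[
\mathcal L_n=\|\hat b_n-b\|_\infty+(\log n)^2|\hat a_n-a|.
\]

\begin{theorem}\label{T:nonpar}
Let $\xi=(a,\alpha,b)\in\K_R^\beta$. The constants $c,C>0$ below depend only on $R$ and $\beta$.
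\begin{enumerate}
\item[(i)] If $\xi$ is not nodal, then $\hat a_n\to a$ and $\|\hat b_n-b\|_\infty\to0$ almost surely.
\item[(ii)] For every $(a,b)$,
\[
\int_{1/3}^{2/3}\E_{(a,\alpha,b)}\mathcal L_n\,d\alpha\le C(\log n)^{-\beta}.
\]
For almost every $\alpha$, $\mathcal L_n=O((\log n)^{-\beta})$ almost surely.
\item[(iii)] If $\alpha=\sqrt2-1$ and $\max q-\min q\le28$, then $\xi$ is not nodal and $\E_\xi\mathcal L_n\le C(\log n)^{-\beta}$.
\item[(iv)] For every $n\ge2$ there is a function $b_n$ with the following property. For every $\alpha\in[1/3,2/3]$, the normal forms $\xi^\pm=(1,\alpha,\pm b_n)$ lie in $\K_R^\beta$ and have $\max q-\min q\le28$, and every estimator $\check b$ based on $n$ records satisfies
\[
\E_{\xi^+}\|\check b-b_n\|_\infty+\E_{\xi^-}\|\check b+b_n\|_\infty\ge c(\log n)^{-\beta}.
\]
\end{enumerate}
\end{theorem}

Thus $(\log n)^{-\beta}$ is the minimax rate for $b$ over the whole H\"older ball when $\alpha$ is drawn once, uniformly from $[1/3,2/3]$. It is also the minimax rate for the deterministic design and the smaller class of (iii). If $\sigma=\varsigma\sigma_0$ with $\sigma_0\in C^2$ known, the observer controls $\alpha$, and \eqref{E:nf} transfers the rate to the drift $\mu$.

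\section{Asymptotic Normality}\label{S:norm}

\begin{theorem}\label{T:normal}
Assume Conditions \ref{c:model} and \ref{c:samp}. Assume that Condition \ref{c:par} holds and no $\xi_d(\theta^*)$ is nodal or, more generally, that $\theta^*$ is estimable. Then, for any $s$ and any $|\D|\ge1$,
\[
\sqrt n(\Theta_n-\theta^*)=\frac1{\sqrt n}\sum_{i=1}^nI^{-1}\Lambda_{d_i}(Z_i)+o_{\mathbf P}(1),
\]
and $\sqrt n(\Theta_n-\theta^*)$ converges in distribution to $N(0,I^{-1})$.
\end{theorem}

With one level the records are independent and identically distributed. The expansion then shows that $\Theta_n$ is regular and attains the bound of the convolution theorem \cite[Theorem 8.8 and Lemma 8.14]{V}. With several levels, $I^{-1}$ is the bound for independent records drawn in the proportions $p_d$. Efficiency here refers to the records. The motion between $\nu_{n+1}$ and $\tau_{n+1}$ may carry more information, which we do not use.

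For comparison, let $y$ be the exit position or the exit time, and let $h_d$ be the gradient of its mean at $\theta^*$. The best covariance available from Theorem 4 of \cite{L} is $H^{-1}\Sigma H^{-1}$, where $H=\sum p_dh_dh_d^\top$ and $\Sigma=\sum p_d\operatorname{Var}_d(y)h_dh_d^\top$. Since $h_d=\operatorname{Cov}_d(\Lambda_d,y)$, the matrix Cauchy-Schwarz inequality gives $H^{-1}\Sigma H^{-1}\ge I^{-1}$ whenever $H$ is invertible. Our results cost more smoothness of the coefficients than \cite{L} asks for, and the minimization \eqref{E:pilot}.

\section{Examples}\label{S:ex}

In both examples there is a single level $d$, with $U_d=(l,r)$ and $l>0$.

\subsection{CEV}
Let $\mu=c_0+c_1x$ and $\sigma=\varsigma x^\gamma$, with all four parameters unknown. In \cite{L} the elasticity $\gamma$ is taken as known. We have
\[
\frac\alpha{1-\alpha}=\int_l^d(d/x)^\gamma dx\Big/\int_d^r(d/x)^\gamma dx,
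\]
which has a positive derivative in $\gamma$. So $\alpha$ determines $\gamma$, then $a$ determines $\varsigma$, and then $b$ determines $(c_0,c_1)$. The same triangular argument shows that the derivative is injective. Hence Condition \ref{c:par} always holds. If the true process is recurrent, Theorems \ref{T:cons} and \ref{T:normal} apply for all but countably many $d$. The argument is unchanged for a polynomial drift of any degree.

\subsection{Cox-Ingersoll-Ross}
Let $\mu=c_0-c_1x$ and $\sigma=\varsigma\sqrt x$, with all three parameters unknown. Condition \ref{c:par} holds as above. Choose $d$ by $\sqrt d=\sqrt l+(\sqrt2-1)(\sqrt r-\sqrt l)$, so that $\alpha=\sqrt2-1$ for every parameter value. Put $u=2c_0/\varsigma^2-1/2$ and $v=2c_1/\varsigma^2$. Equation \eqref{E:nf} gives
\[
q(F(x))=(\sqrt r-\sqrt l)^2\Big(\frac{u(u-1)}x+v^2x\Big)+\text{constant}.
\]
By Theorem \ref{T:nonpar}(iii), the level is not nodal if
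\[
(\sqrt r-\sqrt l)^2(r-l)\Big(\frac{|u(u-1)|}{lr}+v^2\Big)\le28.
\]
For example, take $l=0.04$, $r=0.09$ and $d=(3+2\sqrt2)/100$. Then the three parameters are estimated efficiently whenever $1\le2c_0/\varsigma^2\le10$ and $0<2c_1/\varsigma^2\le150$, with no exceptional values.

\section{Conclusion}

The number of levels does not limit the number of parameters that can be estimated from exit data. The only obstructions to identification are a change of coordinates that fixes the observed points, and a level placed at a node. We have not shown that the rate $(\log n)^{-\beta-2}$ for $a$ in Theorem \ref{T:nonpar} is optimal. The case of a multidimensional state space, also raised in \cite{L}, is not treated here.

\appendix
\section{Appendix. Proofs}

The proofs use Lemmas \ref{L:S}--\ref{L:dens} of Appendix \ref{A:tech}. We write $z=\zeta^2$ and $t=|\operatorname{Im}\zeta|$, and we often suppress the argument $z$.

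\begin{proof}[Proof of Theorem \ref{T:stab}]
All constants depend only on $R$. Put
\[
f=\tilde b-b,\qquad p=\tilde q-q=f'+(b+\tilde b)f,\qquad P(x)=\int_0^xp,
\]
\[
\delta=|a-\tilde a|+|\alpha-\tilde\alpha|,\qquad\Delta=\delta+\|f\|_{C^1}.
\]
Then $\|p\|_\infty\le C\|f\|_{C^1}$. Let $\eps=\eps_{MK^2}(\xi,\tilde\xi)$, where the integer $M\ge25R$ is fixed in Step 2. We shall express $P$ through residues at $z_1,\dots,z_N$ and bound these residues by the data.

\emph{Step 1. Large real $\lambda$.} For $\kappa$ large, let
\[
h(\kappa,\alpha)=\kappa(1-\alpha)+\log\frac{\varphi(\alpha,-\kappa^2)}{W(-\kappa^2)}.
\]
By \eqref{E:S2}, $S(x,y;-\kappa^2)=(2\kappa)^{-1}e^{\kappa(y-x)}(1+O(1/\kappa))$ when $y-x\ge1/R$. This also holds on the complex disc of radius $\kappa/2$ about $\kappa$. Hence $h=O(1/\kappa)$ on that disc, and $\partial_\kappa h=O(\kappa^{-2})$. Also $\partial_\alpha h=\varphi'/\varphi-\kappa=O(1)$ by \eqref{E:S2}. By \eqref{E:S3},
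\[
\tilde h(\kappa,\alpha)-h(\kappa,\alpha)=-\frac1{2\kappa}\int_\alpha^1p+O(\|p\|_\infty\kappa^{-2}).
\]
Let $\ell_+=(1-\alpha)/\sqrt a$ and $\ell_-=\alpha/\sqrt a$. By \eqref{E:Phi},
\[
\log\Phi_+(v^2)=-v\ell_++\int_\alpha^1b+h(v/\sqrt a,\alpha).
\]
Therefore, for $v\in\{N,2N,3N\}$,
\begin{equation}\label{E:real}
\log\frac{\tilde\Phi_+(v^2)}{\Phi_+(v^2)}=-v(\tilde\ell_+-\ell_+)+\int_\alpha^1f-\frac{\sqrt a}{2v}\int_\alpha^1p+O\Big(\delta+\frac{\|p\|_\infty}{N^2}\Big).
\end{equation}
By reflection, the same formula holds for $\Phi_-$ with $\ell_-$, $-\int_0^\alpha f$ and $\int_0^\alpha p$. All the moments involved are at least $e^{-CN}$, so the left sides have modulus at most $e^{C_0N}\eps$ for some constant $C_0$. Put
\[
\omega=N^{-2}\|f\|_{C^1}+e^{C_0N}\eps.
\]
The matrix with rows $(i,1,1/i)$, $i=1,2,3$, is invertible. Solving the three equations for each sign gives
\[
N|\tilde\ell_+-\ell_+|+N|\tilde\ell_--\ell_-|+\Big|\int_0^\alpha f\Big|+\Big|\int_\alpha^1f\Big|+\frac{|P(1)|}N\le C(\delta+\omega).
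\]
Since $a=(\ell_++\ell_-)^{-2}$ and $\alpha=\ell_-/(\ell_++\ell_-)$, the first two terms add up to at least $cN\delta$. For $N\ge N_0$ the term $C\delta$ is absorbed. With $c_\pm=w_\pm/\tilde w_\pm$, we obtain
\begin{equation}\label{E:step1}
N\delta+|c_+-1|+|c_--1|+\Big|\int_0^1f\Big|+\frac{|P(1)|}N\le C\omega.
\end{equation}
It remains to prove that $\|f\|_\infty\le CN\omega+e^{CK}\eps$. This is trivial if $\omega>1$, so we assume $\omega\le1$.

\emph{Step 2. An entire function controlled by the data.} Let $\hat S(x,y;z)=\tilde S(x,y;za/\tilde a)$, and define $\hat\varphi$ and $\hat\psi$ in the same way. Thus the functions with and without a hat correspond to the same $\lambda$. We have
\begin{equation}\label{E:pl}
W\,S(x,\alpha)=\varphi(\alpha)\psi(x)-\psi(\alpha)\varphi(x).
\end{equation}
Indeed, both sides solve \eqref{E:SL} and agree at $x=0$ and $x=1$. This proves the identity when $W\ne0$, and it extends by continuity. Define the entire function
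\[
V(x,z)=c_+\varphi(\alpha)\hat\psi(x)-c_-\psi(\alpha)\hat\varphi(x)-W\hat S(x,\tilde\alpha).
\]
By \eqref{E:pl}, it vanishes when $\tilde\xi=\xi$. The derivative bounds of Lemma \ref{L:S} therefore give
\begin{equation}\label{E:V1}
|V(x,-\lambda/a)|\le C\Delta\,e^{C_1|\lambda|^{1/2}},\qquad\lambda\in\mathbb C,
\end{equation}
with constants that do not depend on $M$. On the other hand, \eqref{E:Phi} and \eqref{E:pl} for $\tilde\xi$ give, for $\lambda\ge0$,
\begin{equation}\label{E:V2}
V(x,-\lambda/a)=W\Big[\frac{\Phi_+(\lambda)-\tilde\Phi_+(\lambda)}{\tilde w_+}\hat\psi(x)-\frac{\Phi_-(\lambda)-\tilde\Phi_-(\lambda)}{\tilde w_-}\hat\varphi(x)\Big].
\end{equation}

Let $m=MK$. Interpolate $\lambda\mapsto V(x,-\lambda/a)$ by a polynomial of degree at most $m$ at the points $0,K,2K,\dots,mK$. On the disc $|\lambda|\le mK$, the moduli of the Lagrange basis polynomials add up to at most
\[
\sum_{i=0}^m\frac{(2m)^m}{i!\,(m-i)!}=\frac{(4m)^m}{m!}\le(4e)^m.
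\]
Hermite's remainder formula on the circle of radius $m^2$, together with \eqref{E:V1}, bounds the interpolation error on that disc by
\[
C\Delta\,e^{C_1m}\Big(\frac2{M-1}\Big)^{m+1}.
\]
We fix $M$ so large that $2e^{C_1}/(M-1)\le e^{-1}$. By \eqref{E:V2} and \eqref{E:S1}, the interpolated values have modulus at most $e^{CK}\eps$. Put $r=(N+\frac12)\pi$. Since $ar^2\le mK$, we conclude that
\begin{equation}\label{E:V3}
|V(x,z)|\le e^{CK}\eps+Ce^{-2K}\Delta\qquad\text{for }|z|\le r^2.
\end{equation}

\emph{Step 3. The residues.} Let
\[
E(x,z)=\frac{c_+\varphi(x)\hat\psi(x)-c_-\psi(x)\hat\varphi(x)}{W}.
\]
At $z=z_j$ we have $W=0$, and $\psi$ is a multiple of $\varphi_j$. Hence
\[
\operatorname*{Res}_{z=z_j}E(x,z)=\frac{\varphi_j(x)}{\varphi_j(\alpha)}\,\frac{V(x,z_j)}{W'(z_j)}.
\]
By hypothesis $\rho_N^{-1}\le e^{K-N}$. So Lemma \ref{L:eig}(a), \eqref{E:V3} and \eqref{E:step1} yield
\begin{equation}\label{E:res}
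\sum_{j=1}^N\Big|\operatorname*{Res}_{z=z_j}E\Big|\le CN^4e^{K-N}\big(e^{CK}\eps+e^{-2K}\Delta\big)\le e^{C'K}\eps+CN\omega.
\end{equation}

\emph{Step 4. The contour integral.} For $N\ge N_0$, the circle $|z|=r^2$ encloses exactly the zeros $z_1,\dots,z_N$ of $W$. On it $|\sin\zeta|\ge ce^t$, so $W=\zeta^{-1}\sin\zeta\,(1+O(1/N))$ by \eqref{E:S2}.

Passing from a tilde to a hat moves $\zeta$ by $O(N\delta)=O(\omega)$, and $\omega\le1$. By the bound on $\partial_\zeta S$ in Lemma \ref{L:S} and by \eqref{E:step1}, the numerator of $E$ is therefore
\[
\varphi(\tilde\psi-\psi)-\psi(\tilde\varphi-\varphi)+O(\omega e^tN^{-2}).
\]
By \eqref{E:S2} and \eqref{E:S3}, the first two terms together equal
\[
\frac{P(x)\sin\zeta-P(1)\sin(\zeta x)\cos(\zeta(1-x))}{2\zeta^3}+O\Big(\frac{\|p\|_\infty e^t}{N^3t}\Big).
\]
We have $|P(1)|\le CN\omega$ and $\|p\|_\infty\le CN^2\omega$. Dividing by $W$ and using $t\le r$, we find
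\[
E(x,z)=\frac{P(x)}{2z}+O\Big(\frac\omega t\Big),\qquad|z|=r^2,\ t>0.
\]
To remove the singularity at $t=0$, multiply by $1-z/r^2$, whose modulus on the circle is $2t/r$. The circle has length $2\pi r^2$, so
\[
\sum_{j=1}^N\Big(1-\frac{z_j}{r^2}\Big)\operatorname*{Res}_{z=z_j}E=\frac1{2\pi i}\oint\Big(1-\frac z{r^2}\Big)E\,dz=\frac{P(x)}2+O(N\omega).
\]
By \eqref{E:res}, $\|P\|_\infty\le CN\omega+e^{CK}\eps$.

\emph{Step 5. Return to the drift.} The function $u=f-P$ solves $u'=-(b+\tilde b)(u+P)$. Hence
\[
f(x)=f(0)\exp\Big(-\int_0^x(b+\tilde b)\Big)+O(\|P\|_\infty).
\]
Integration over $[0,1]$ gives $|f(0)|\le C(|\int_0^1f|+\|P\|_\infty)$, and the same bound follows for $\|f\|_\infty$. Step 4 and \eqref{E:step1} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:ident}]
Suppose that $\xi$ is not nodal and $Q_{\tilde\xi}=Q_\xi$. Choose $R$ with $\xi,\tilde\xi\in\K_R$ and let $N\to\infty$ in \eqref{E:stab}. This gives $\tilde\xi=\xi$.

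Suppose now that $\varphi_j(\alpha)=0$. We use the double commutation transform \cite{GT}. For small $u>0$, put $\Gamma=1+u\int_0^x\varphi_j^2$ and $\tilde q=q-2(\log\Gamma)''$. Then $\tilde q\ne q$, because $u\varphi_j^2/\Gamma$ is not constant. For a solution $y$ of \eqref{E:SL} with $z\le0<z_j$, put
\[
\tilde y=y-\frac{u\varphi_j}\Gamma\cdot\frac{\varphi_j'y-\varphi_jy'}{z-z_j}.
\]
The last quotient has derivative $\varphi_jy$, and $(\varphi_j/\Gamma)''=(\tilde q-z_j)\varphi_j/\Gamma$. Differentiating twice gives $-\tilde y''+\tilde q\tilde y=z\tilde y$. Moreover $\tilde y=y$ at $0$, $\alpha$ and $1$.

Apply this to $y_0=e^B$, which is a solution for $z=0$. For small $u$ we have $\tilde y_0>0$. The function $\tilde b=\tilde y_0'/\tilde y_0\in C^1$ satisfies $\tilde b'+\tilde b^2=\tilde q$, so $\tilde b\ne b$. For $\lambda\ge0$ and $z=-\lambda/a$, the function $y/y_0$ solves $a(v''+2bv')=\lambda v$, and $\tilde y/\tilde y_0$ solves the same equation with $\tilde b$. The two agree at $0$, $\alpha$ and $1$. Taking the boundary values $(0,1)$ and $(1,0)$ shows that $(a,\alpha,\tilde b)$ and $\xi$ have the same $\Phi_\pm$, and hence the same law of a record.
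\end{proof}

\begin{proof}[Proof of Theorem \ref{T:cons}(i)]
The variable $e^{-T}$ is bounded. By Weierstrass' theorem, the moments $\Phi_\pm(j)$ determine the law of a record, and the $Y_{j,\pm}$ span a dense subspace of $L^2(Q_d^{\theta^*})$. By Lemma \ref{L:dens}, $\nabla\Phi^{\theta^*}_{d,\pm}(j)=\int Y_{j,\pm}\Lambda_d\,dQ_d^{\theta^*}$. So, for $h\in\mathbb R^s$,
\begin{equation}\label{E:null}
h^\top Ih=0\iff h\cdot\nabla\Phi^{\theta^*}_{d,\pm}(j)=0\ \text{ for all }d,\ \pm,\ j.
\end{equation}
The moments are differentiable functions of the normal form, so Condition \ref{c:par} is necessary.

Conversely, assume Condition \ref{c:par} and that no $\xi_d(\theta^*)$ is nodal. By Corollary \ref{C:ident}, no other parameter gives the same laws. Suppose that $h^\top Ih=0$, and let $(\dot a,\dot\alpha,\dot b)$ be the derivative of $\xi_d$ at $\theta^*$ in the direction $h$. Apply \eqref{E:stab} to $\xi_d(\theta^*)$ and $\xi_d(\theta^*+uh)$ with $N$ and $K$ fixed, divide by $u$, and let $u\downarrow0$. By \eqref{E:null} the last term disappears, and
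\[
\|\dot b\|_\infty+N^2(|\dot a|+|\dot\alpha|)\le CN^{-1}\|\dot b\|_{C^1}.
\]
Letting $N\to\infty$ shows that the derivative vanishes for every $d$. Hence $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:cons}(ii) and Theorem \ref{T:normal}]
In this proof the constants may depend on the family and on $\theta^*$, and those in almost sure bounds may be random.

\emph{Step 1. The preliminary estimator.} By \eqref{E:null}, finitely many of the gradients $\nabla\Phi^{\theta^*}_{d,\pm}(j)$ span $\mathbb R^s$. Thus, for some $J_0$ and $c>0$,
\begin{equation}\label{E:lip}
\max_d\eps_{J_0}(\xi_d(\theta),\xi_d(\theta^*))\ge c|\theta-\theta^*|
\end{equation}
near $\theta^*$. Every other point of $\HH$ is separated from $\theta^*$ by some moment. By compactness, \eqref{E:lip} holds on all of $\HH$ with a larger $J_0$ and a smaller $c$.

By the Azuma-Hoeffding inequality, outside an event of probability at most $4|\D|(k^2+1)e^{-k^2}$,
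\begin{equation}\label{E:azuma}
\Big|\sum_{2^{k-1}\le n<2^k}\mathbf 1_{\{d_n=d\}}\big(Y_{j,\pm}(Z_n)-\Phi^{\theta^*}_{d,\pm}(j)\big)\Big|\le k2^{k/2}
\end{equation}
for all $d$, both signs and all $j\le k^2$. The Borel-Cantelli lemma, Condition \ref{c:samp}, \eqref{E:pilot} and \eqref{E:lip} give, almost surely,
\begin{equation}\label{E:rate}
|\vartheta_k-\theta^*|=O(k2^{-k/2}),\qquad\hat p_{k,d}-p_d=O(2^{-k/3}).
\end{equation}

\emph{Step 2. The gain.} By Lemma \ref{L:dens}, the entries of $\eta_d$ and $G_d$ and their first two derivatives are bounded near $\theta^*$, uniformly in $J$. For each sign there is an interval of values of $T$ on which the density is bounded below, uniformly for $\theta$ near $\theta^*$. The coefficients of a polynomial of degree $J$ are at most $e^{CJ}$ times its $L^2$ norm on a fixed interval, as one sees by expanding in Legendre polynomials. Hence $\|G_d^{-1}\|\le e^{CJ}=2^{o(k)}$. So $A_d$ and its Lipschitz constant are at most $2^{o(k)}$ in a fixed neighborhood of $\theta^*$.

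The function $A_d(\theta^*)Y$ is the orthogonal projection of $\Lambda_d$ on the span of the components of $Y$. This span contains the constants, so the projection has mean zero. By density, as $k\to\infty$,
\[
A_d(\theta^*)(Y-\eta_d(\theta^*))\to\Lambda_d\ \text{ in }L^2(Q_d^{\theta^*}),\qquad A_d(\theta^*)\dot\eta_d(\theta^*)\to\int\Lambda_d\Lambda_d^\top dQ_d^{\theta^*}.
\]
Together with \eqref{E:rate}, this shows that almost surely $\hat I_k\to I$ and
\begin{equation}\label{E:L2}
\big\|\hat I_k^+A_d(\vartheta_k)(Y-\eta_d(\theta^*))-I^{-1}\Lambda_d\big\|_{L^2(Q_d^{\theta^*})}\to0.
\end{equation}

\emph{Step 3. The bias.} Summing \eqref{E:rec} gives
\[
n(\Theta_n-\theta^*)=\Theta_1-\theta^*+\sum_{i=2}^n(m_i+r_i),
\]
where, for $i$ in block $k$,
\begin{align*}
m_i&=\hat I_k^+A_{d_i}(\vartheta_k)\big(Y(Z_i)-\eta_{d_i}(\theta^*)\big),\\
r_i&=\vartheta_k-\theta^*+\hat I_k^+A_{d_i}(\vartheta_k)\big(\eta_{d_i}(\theta^*)-\eta_{d_i}(\vartheta_k)\big).
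\end{align*}
For large $k$ the matrix $\hat I_k$ is invertible, and Taylor's formula gives
\[
r_i=\hat I_k^{-1}\sum_d\big(\hat p_{k,d}-\mathbf 1_{\{d_i=d\}}\big)A_d(\vartheta_k)\dot\eta_d(\vartheta_k)(\vartheta_k-\theta^*)+O(2^{-k+o(k)}).
\]
By Condition \ref{c:samp}, the sum of $\hat p_{k,d}-\mathbf 1_{\{d_i=d\}}$ over any initial segment of block $k$ is $O(2^{2k/3})$. The corresponding sum of the $r_i$ is therefore $O(2^{k/6+o(k)})$. Hence $\sum_{i\le n}r_i=o(\sqrt n)$ almost surely.

\emph{Step 4. The martingale.} Each $m_i$ is an $\mathcal F_{\tau_i}$-measurable matrix times a bounded, $\mathcal F_{\tau_{i+1}}$-measurable vector of conditional mean zero. So $\sum m_i$ is a locally square integrable martingale. By \eqref{E:L2}, the conditional variances of the $m_i$ are almost surely bounded. Thus $\sum m_i/i$ converges almost surely, and Kronecker's lemma gives $\Theta_n\to\theta^*$.

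By \eqref{E:L2} again, the predictable quadratic variation of $\sum_{i\le n}(m_i-I^{-1}\Lambda_{d_i}(Z_i))$ is $o(n)$ almost surely. By Lenglart's inequality this sum is $o_{\mathbf P}(\sqrt n)$, which proves the expansion in Theorem \ref{T:normal}. Finally, the averaged conditional covariance of the $I^{-1}\Lambda_{d_i}(Z_i)$ tends to $I^{-1}$. The Lindeberg condition holds because only finitely many conditional laws occur. The martingale central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:nonpar}]
The bound \eqref{E:azuma} also holds in this setting. So, outside an event of probability at most $4(k^2+1)e^{-k^2}$,
\begin{equation}\label{E:fit}
\eps_{k^2}(\xi,\vartheta_k)\le4k2^{-k/2}.
\end{equation}
Almost surely this holds for all large $k$. To prove (i), apply \eqref{E:stab} with $N$ and $K$ fixed, let $k\to\infty$, and then let $N\to\infty$.

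For the rates, take $N=\lfloor ck\rfloor$ and $K=2N$, with $c$ so small that $CK^2\le k^2$ and $e^{CK}\le2^{k/4}$ in \eqref{E:stab}. Let $f=\hat b_n-b$. The interpolation inequality $\|f\|_{C^1}\le C\|f\|_\infty^{1-1/\beta}\|f\|_{C^\beta}^{1/\beta}$ and Young's inequality give
\[
CN^{-1}\|f\|_{C^1}\le\tfrac12\|f\|_\infty+C'N^{-\beta}.
\]
So, for large $k$, Theorem \ref{T:stab} gives $\mathcal L_n\le Ck^{-\beta}$ whenever \eqref{E:fit} holds and $\rho_N(\xi)\ge e^{-N}$. In all cases $\mathcal L_n\le Ck^2$.

By Lemma \ref{L:eig}(b), the set of $\alpha$ with $\rho_N<e^{-N}$ has measure at most $CN^2e^{-N}$. This proves the integral bound in (ii), and the Borel-Cantelli lemma gives the statement for almost every $\alpha$. Under the hypotheses of (iii), Lemma \ref{L:eig}(c) gives $\rho_N\ge cN^{-4}$, which proves (iii).

We turn to (iv). Fix $\chi\in C_c^\infty(0,1)$ with $\|\chi\|_\infty=1$, extended by zero. Let $m\ge1$ and $M=2m+2$. For $u\in\mathbb R^M$ with $\max|u_i|=1$, put
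\[
b^u(x)=c_0M^{-\beta}\sum_{i=1}^Mu_i\,\chi(4Mx-i+1).
\]
These functions are supported in $(0,1/4)$ and have supremum norm $c_0M^{-\beta}$. For small $c_0$ they satisfy all the required bounds, uniformly in $m$ and $u$.

Assign to $u$ the number $\int b^u$ and the first $m$ Taylor coefficients at $z=0$ of each of $\varphi(1/4,z)$ and $\varphi'(1/4,z)$. This is a continuous map from a sphere of dimension $2m+1$ to $\mathbb R^{2m+1}$. By the Borsuk-Ulam theorem it takes the same value at some $u$ and $-u$. Let $b=b^u$ and $\tilde b=-b$, and take $a=1$ and any $\alpha\in[1/3,2/3]$ for both.

Then $\int b=0$, so $w_\pm=\tilde w_\pm=1$. Both potentials vanish on $[1/4,1]$. Hence $\psi(\alpha)=\tilde\psi(\alpha)$, and the entire functions $\varphi(\alpha)-\tilde\varphi(\alpha)$ and $W-\tilde W$ vanish to order at least $m$ at $z=0$. By \eqref{E:S1} they are $O(e^m)$ on $|z|=m^2$. By Schwarz's lemma they are $O(e^{-m})$ on $|z|\le e^{-2}m^2$. Now
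\[
\Phi_+-\tilde\Phi_+=\frac{\varphi(\alpha)-\tilde\varphi(\alpha)-\tilde\Phi_+(W-\tilde W)}W,\qquad\Phi_--\tilde\Phi_-=-\frac{\tilde\Phi_-(W-\tilde W)}W.
\]
For imaginary $\lambda$ we have $|\tilde\Phi_\pm|\le1$, and $|W|\ge c$ by Lemma \ref{L:dens}(a). So on the imaginary axis the two differences are $O(e^{-m})$ for $|\lambda|\le e^{-2}m^2$. On the rest of the axis they are $O(e^{-c|\lambda|^{1/2}})$ by the same lemma.

By Fourier inversion, the two densities differ by at most $Ce^{-cm}$. Both are at most $Ce^{-cT}$, so their $L^1$ distance is at most $Ce^{-c'm}$. Take $m=\lceil C'\log n\rceil$ with $C'$ large. Then the two laws of $n$ records have total variation distance at most $1/2$. Since $\|\check b-b\|_\infty+\|\check b+b\|_\infty\ge2\|b\|_\infty$, the sum of the two risks is at least $\|b\|_\infty=c_0M^{-\beta}$. This proves (iv) with $b_n=b$.
\end{proof}

\section{Appendix. Auxiliary Estimates}\label{A:tech}

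In this appendix the normal forms lie in $\K_R$. The constants depend only on $R$, except in Lemma \ref{L:dens}(b). The first two bounds below are classical; see \cite[Chapter 1]{PT}.

\begin{lemma}\label{L:S}
Let $0\le x\le y\le1$ and $L=y-x$, and write $S=S(x,y;z)$. Then
\begin{gather}
(1+|\zeta|)|S|+|\partial_yS|\le Ce^{tL},\label{E:S1}\\
(1+|\zeta|)\Big|S-\frac{\sin\zeta L}\zeta\Big|+|\partial_yS-\cos\zeta L|\le\frac{Ce^{tL}}{1+|\zeta|}.\label{E:S2}
\end{gather}
The bound \eqref{E:S1} also holds for $\partial_\zeta S$ and for the derivatives of $S$ of any fixed order in $(z,q)\in\mathbb C\times C[0,1]$. If $p=\tilde q-q$, $|\zeta|\ge1$ and $t>0$, then
\begin{equation}\label{E:S3}
\tilde S-S=-\frac{\cos\zeta L}{2\zeta^2}\int_x^yp+O\Big(\frac{\|p\|_\infty e^{tL}}{|\zeta|^2t}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $|\zeta^{-1}\sin\zeta L|\le Ce^{tL}/(1+|\zeta|)$ and
\[
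S(x,y)=\frac{\sin\zeta L}\zeta+\int_x^y\frac{\sin\zeta(y-u)}\zeta\,q(u)S(x,u)\,du.
\]
Gronwall's inequality and differentiation in $y$ give \eqref{E:S1} and \eqref{E:S2}, uniformly over any bounded set of complex potentials. The Picard series shows that $S$ is entire in $(z,q)$. A shift of $z$ is equivalent to a shift of $q$ by a constant. So Cauchy's estimates, on discs of radius one in $q$ or in $\zeta$, give the bounds on the derivatives.

By variation of constants and \eqref{E:S2},
\begin{align*}
\tilde S-S&=\int_x^yS(u,y)p(u)\tilde S(x,u)\,du\\
&=\int_x^y\frac{\cos\zeta(x+y-2u)-\cos\zeta L}{2\zeta^2}\,p(u)\,du+O\Big(\frac{\|p\|_\infty e^{tL}}{|\zeta|^3}\Big).
\end{align*}
Since $\int_x^ye^{t|x+y-2u|}du\le e^{tL}/t$ and $t\le|\zeta|$, this proves \eqref{E:S3}.
\end{proof}

\begin{lemma}\label{L:eig}
For every $j\ge1$:
\begin{enumerate}
\item[(a)] $z_j>0$, $|z_j-\pi^2j^2|\le C$, $\|\varphi_j\|_\infty\le C$ and $|W'(z_j)|\ge cj^{-3}$.
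\item[(b)] For $u>0$, the set $\{x\in[0,1]\mid|\varphi_j(x)|\le u\}$ has measure at most $Cju$.
\item[(c)] If $\alpha=\sqrt2-1$ and $\max q-\min q\le28$, then $|\varphi_j(\alpha)|\ge cj^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $y\not\equiv0$ vanishes at $0$ and $1$, then $\int(y'^2+qy^2)=\int(y'-by)^2>0$. So $z_j>0$. The min-max principle gives $z_j-\pi^2j^2\in[\min q,\max q]$.

The energy $\mathcal E=\varphi_j'^2+\pi^2j^2\varphi_j^2$ satisfies $\mathcal E(0)=1$ and $\mathcal E'=2(q-z_j+\pi^2j^2)\varphi_j\varphi_j'=O(\mathcal E)$. Hence $c\le\mathcal E\le C$. It follows that $|\varphi_j|\le C/j$, $|\varphi_j'|\le C$, $|\varphi_j''|\le Cj$, and $|\varphi_j'|\ge c$ at both ends. Integrating over intervals of length $c/j$ at the ends gives
\begin{equation}\label{E:ends}
\int_0^{1/4}\varphi_j^2\ge cj^{-3},\qquad\int_{3/4}^1\varphi_j^2\ge cj^{-3}.
\end{equation}
Finally, $(\varphi'\partial_z\varphi-\varphi\,\partial_z\varphi')'=\varphi^2$. Thus $W'(z_j)\varphi_j'(1)=\int_0^1\varphi_j^2$, which gives the last bound.

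(b) We may assume that $u\le c'/j$ with $c'$ small. Then $|\varphi_j'|\ge c$ on the set in question, because $\mathcal E$ is bounded below. Each component of the set is therefore an interval of length at most $Cu$ that contains a zero of $\varphi_j$. There are $j+1$ zeros in $[0,1]$.

(c) Here $1-\alpha=\sqrt2\,\alpha$. For $q=0$, the Dirichlet eigenvalues of $[0,\alpha]$ and $[\alpha,1]$ are $\pi^2i^2/\alpha^2$ and $\pi^2m^2/(2\alpha^2)$, with integers $i,m\ge1$. Since $|2i^2-m^2|\ge1$, they differ by at least $\pi^2/(2\alpha^2)>28.5$. By the min-max principle, the two spectra for $q$ are at distance at least $1/2$. So $z_j$ is at distance at least $1/4$ from the spectrum of one of the two intervals, say $U$.

Let $h$ be the affine function that equals $1$ at $\alpha$ and $0$ at the other end of $U$. Then $y=\varphi_j-\varphi_j(\alpha)h$ vanishes at both ends of $U$, and
\[
-y''+(q-z_j)y=-\varphi_j(\alpha)(q-z_j)h.
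\]
The resolvent has norm at most $4$, so $\|\varphi_j\|_{L^2(U)}\le Cj^2|\varphi_j(\alpha)|$. Now use \eqref{E:ends}.
\end{proof}

\begin{lemma}\label{L:dens}
\begin{enumerate}
\item[(a)] On a half-plane $\operatorname{Re}\lambda\ge-c$, we have $|W(-\lambda/a)|\ge c$, and the functions in \eqref{E:Phi} satisfy $|\Phi_\pm(\lambda)|\le Ce^{-c|\lambda|^{1/2}}$. The law $Q_\xi$ has a continuous density $g(T,\pm)\le Ce^{-cT}$, which is positive almost everywhere.
\item[(b)] Under Condition \ref{c:model}, for $\theta$ near $\theta^*$ the density $g^\theta$ of $Q_d^\theta$ is continuous in $(\theta,T)$ and $C^2$ in $\theta$. Its $\theta$-derivatives of order at most two are bounded by $Ce^{-cT}$. The family is differentiable in quadratic mean at $\theta^*$, with score $\Lambda_d=\nabla g^{\theta^*}/g^{\theta^*}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Hadamard's theorem gives $W(z)=W(0)\prod_j(1-z/z_j)$, and $W(0)=e^{B(1)}\int_0^1e^{-2B}\ge c$. Since $z_j>0$, we have $|W(z)|\ge W(0)$ for $\operatorname{Re}z\le0$. On any bounded set, the bound on $W'$ extends this, with a smaller constant, to $\operatorname{Re}z\le c$. For large $|z|$ in that half-plane we have $t\ge|\zeta|/2$, and \eqref{E:S2} applies. Altogether,
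\begin{equation}\label{E:Wlow}
|W(z)|\ge\frac{ce^t}{1+|\zeta|}\quad\text{and}\quad t\ge\frac{|\zeta|}2-C\qquad\text{for }\operatorname{Re}z\le c.
\end{equation}
With \eqref{E:Phi} and \eqref{E:S1}, this gives $|\Phi_\pm|\le Ce^{-t/R}$, and the first two claims follow. Invert the Laplace transform on the imaginary axis and move the line of integration to $\operatorname{Re}\lambda=-c$. This gives a continuous density with the stated bound. By Girsanov's theorem, $Q_\xi$ is equivalent to the law for $b=0$, whose density is positive.

(b) Differentiate \eqref{E:Phi} at most twice in $\theta$, using \eqref{E:SL} for the second derivative in $\alpha$. By Lemma \ref{L:S} and \eqref{E:Wlow}, each differentiation costs at most a power of $1+|\zeta|$. The inversion in (a) therefore applies to the derivatives as well. This proves the assertions of continuity and boundedness.

For the last claim we use Glaeser's inequality for nonnegative functions. Let $G=Ce^{-cT}$ bound $g^\theta$ and its Hessian on the ball of radius $2\delta$ about $\theta^*$. For $|\theta-\theta^*|\le\delta$ and $|h|\le\delta$,
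\[
0\le g^{\theta+h}\le g^\theta+h\cdot\nabla g^\theta+\tfrac12G|h|^2.
\]
Take $h$ opposite to the gradient, with $|h|=\delta\sqrt{g^\theta/G}$. This gives $|\nabla g^\theta|\le C\sqrt{g^\theta G}$; at a zero of $g^\theta$ the gradient vanishes, so the bound holds there too. Hence $\sqrt{g^\theta}$ is Lipschitz in $\theta$ with the square integrable constant $C\sqrt G$. It is differentiable at $\theta^*$ wherever $g^{\theta^*}>0$, that is, almost everywhere. Dominated convergence gives differentiability in quadratic mean.
\end{proof}

\end{document}
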